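\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\F}{{\bf F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{A Short Proof of the Strong Coherence Property\\ for RIP Matrices from Algebraic Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The strong coherence property of a measurement matrix was introduced by Bajwa, Calderbank and Jafarpour, and it permits the recovery of sparse signals from noisy measurements. In 2015 H. Chen constructed binary RIP matrices from projective varieties over finite fields and stated that they acquire this property after suitable changes of sign. In this paper we give a short and self-contained proof of this theorem, in a corrected form. Functions which differ by a constant receive the same signs. Then the variety disappears from the formula for the average coherence, and three fixed sign patterns suffice for every variety and every characteristic. On the negative side, we show that the printed statement is false: one hypothesis lacks a factor, and the original signs can fail even when the factor is restored.
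\end{abstract}

\section{Introduction}

In compressed sensing a sparse signal ${\bf x}\in{\bf R}^N$ is to be recovered from ${\bf \Phi}{\bf x}$, where ${\bf \Phi}$ is an $n\times N$ measurement matrix. Let $\phi_1,\dots,\phi_N$ be the columns of ${\bf \Phi}$, scaled to length one. The coherence and the average coherence of ${\bf \Phi}$ are
$$
\mu=\max_{i\neq j}|\ip{\phi_i}{\phi_j}|,\qquad
\omega=\frac1{N-1}\max_i\Big|\sum_{j\neq i}\ip{\phi_i}{\phi_j}\Big|.
$$
The scaled matrix has the restricted isometry property (RIP) of order $k$ with constant $(k-1)\mu$ (Proposition 1 of \cite{BDFK}). The average coherence comes from \cite{BCJ}, and we refer to \cite{BCM} for its use in the presence of noise. The matrix has the {\em strong coherence property} if
$$
\mu\leq\frac1{160\log N}\qquad\text{and}\qquad\omega\leq\frac{\mu}{\sqrt n}.
$$
Logarithms are natural. The constant $160$ is that of \cite{Chen}, and our proof is the same for the constant $164$ of \cite{BCM}.

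DeVore \cite{DeVore} obtained binary matrices of small coherence by taking as columns the graphs of the polynomials of degree less than $r$ over $\F_q$. Li, Gao, Ge and Zhang \cite{LG} used functions on algebraic curves. Construction C of Chen \cite{Chen} uses the space $L({\bf D})$ of an effective divisor ${\bf D}$ on a non-singular projective variety ${\bf Y}$ over $\F_q$, $q=p^s$. Let $m$ be the number of rational points of ${\bf Y}$ outside ${\bf D}$, and let $N({\bf D})$ be the largest number of rational points on an effective divisor linearly equivalent to ${\bf D}$. The coherence is then at most $N({\bf D})/m$ (Theorem 2.4 of \cite{Chen}).

Our subject is Theorem 5.3 of \cite{Chen}. It asserts the strong coherence property, after some entries $1$ are changed to $-1$, for the DeVore matrices with $r(r-1)\leq q/(160\log q)$, and for Construction C under the conditions
$$
\text{a)}\ \ N({\bf D})>\frac{\sqrt m}{p\sqrt q},\qquad
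\text{b)}\ \ \dim L({\bf D})\leq\frac{m}{160\log q}.
$$
It adds that a) holds for large $q$. The statement cannot be proved literally. It needs three corrections, which are justified by counterexamples in section 3.

1) The absolute value in $\omega$ must stand outside the sum, as above and in \cite{BCJ,BCM}. It is printed inside the sum in \cite{Chen}, although the proof there relies on cancellation.

2) The rule for the signs must be changed.

3) Condition b) is insufficient for any choice of signs. We use
$$
\text{b$'$)}\ \ N({\bf D})\cdot\dim L({\bf D})\leq\frac{m}{160\log q}.
$$
The proof in \cite{Chen} takes $\mu=N({\bf D})/m$, and for this value b$'$) is equivalent to $\mu\leq1/(160\log N)$. For the DeVore matrices b$'$) is exactly the printed condition on $r(r-1)$.

The argument in \cite{Chen} reads the signs from traces of coordinates, treats $p=2$ separately, counts the signs in each row, and appeals to the Weil--Deligne theorem. The closest other work is due to Bajwa, Calderbank and Mixon \cite{BCM,MBC}, who introduced sign changes as a way to reduce $\omega$. They multiply whole columns of an arbitrary matrix by $\pm1$. They reach $\omega\leq\mu/\sqrt n$ by a greedy algorithm if $N\geq n^2+3n+3$, and non-constructively if $n<(N-1)/(4\log4N)$ (Theorems 12 and 11 of \cite{MBC}). The first condition excludes the DeVore matrices with $r\leq4$, and both exclude $r=2$. Example 3.4 shows that signs on whole columns cannot give the theorem in its full generality.

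In this paper we prove the corrected theorem for all ${\bf Y}$, ${\bf D}$ and $q$, with explicit signs. The proof consists of Proposition 2.1 and section 4, and it uses no result of the papers above. We group the functions into cosets of the constants. This grouping is the classical one of lines into parallel classes. The point is that, when each coset has a single sign pattern, $\omega$ depends only on the patterns. No trace, Welch bound, probabilistic estimate or estimate for rational points is needed. Section 5 is a supplement on the asymptotic bound of \cite{Chen}.

\section{RIP matrices with small coherence from function spaces}

Let $B=\{1,\dots,m\}$, $m\geq1$. Let $L$ be a $T$-dimensional space of functions $B\to\F_q$ which contains the constants, and let $Z$ be the largest number of zeros of a non-zero member of $L$. We form a matrix with $n=qm$ rows $(a,b)\in\F_q\times B$ and $N=q^T$ columns $f\in L$. Its entry is $1$ if $f(b)=a$ and $0$ otherwise. A {\em signing} is any matrix obtained from it by changing some entries $1$ to $-1$. We write $v_f$ for the columns of a signing. The following observation is Theorem 2.4 and Proposition 4.1 of \cite{Chen}.

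{\bf Proposition 2.1.} {\em In every signing $\|v_f\|^2=m$ and $\mu\leq Z/m$.}

{\bf Proof.} The column $v_f$ has one non-zero entry for each $b$. If $f\neq g$, the supports of $v_f$ and $v_g$ have one common row for each zero of $f-g$. \hfill$\square$

In Construction C the set $B$ consists of the rational points of ${\bf Y}$ outside ${\bf D}$, in any order, and $L=L({\bf D})$. This space contains the constants because ${\bf D}$ is effective. The zeros in $B$ of a non-zero $f\in L({\bf D})$ lie on the effective divisor ${\rm div}(f)+{\bf D}$, so $Z\leq N({\bf D})$. Under b$'$) we have $Z<m$, so different elements of $L({\bf D})$ are different functions on $B$.

The DeVore matrix is the case ${\bf Y}={\bf P}^1$, ${\bf D}=(r-1)\infty$ with $1\leq r\leq q$. Here $m=q$, $T=r$ and $Z=N({\bf D})=r-1$.

\section{Examples}

These examples explain the form of the theorem and are not used in its proof. In all of them $q\geq480\log q$.

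{\bf 3.1. The definition of average coherence.} The DeVore matrix with $r=2$ satisfies a), b) and b$'$). Two distinct lines meet once if their slopes differ, and otherwise not at all. Thus every signing has $\mu=1/q$ and $\mu/\sqrt n=1/q^2$. With the absolute values inside the sum, every signing would have $\omega=\frac{q^2-q}{q(q^2-1)}=\frac1{q+1}>\frac1{q^2}$.

{\bf 3.2. The signs from the trace.} Take the same matrix with $p$ odd, $s\geq2$ and the basis $1,X$. Put $\chi(c)=(-1)^{{\rm Tr}(c)}$, where the trace is read in $\{0,\dots,p-1\}$. Then $\sum_c\chi(c)=q/p$. Apart from row signs, which cancel in inner products, the rule of \cite{Chen} multiplies the column $f$ by $\chi(f(1))$. The non-zero functions vanishing at $b$ are $c(X-b)$, $c\neq0$. Hence
$$
\sum_{g\neq0}\ip{v_0}{v_g}=\sum_{b\in\F_q}\sum_{c\neq0}\chi(c(1-b))
=(q-1)+(q-1)\Big(\frac qp-1\Big)=\frac{q(q-1)}p.
$$
Therefore $\omega\geq\frac1{p(q+1)}>\frac1{q^2}=\frac{\mu}{\sqrt n}$.

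{\bf 3.3. Condition b).} The DeVore matrix with $r=\lfloor q/(160\log q)\rfloor\geq3$, viewed as a case of Construction C, satisfies a) and b). The graphs of the $q>4$ polynomials $cX(X-1)$ have two points in common and are otherwise disjoint. In any signing two of these columns carry the same pair of signs at the two common points, so $\mu\geq2/q$. But $160\log N=160r\log q>q/2$. Thus no signing has the strong coherence property.

{\bf 3.4. Signs on whole columns.} Let $q$ be odd, ${\bf Y}={\bf P}^1\times{\bf P}^2$, ${\bf D}=\{\infty\}\times{\bf P}^2$ and $M=q^2+q+1$. Then $T=2$, $m=qM$ and $N({\bf D})=M$, so a) and b$'$) hold. The matrix is that of 3.1 with each row repeated $M$ times. Multiply its columns by signs, and let $\sigma_j$ be the sum of the signs of the $q$ lines of slope $j$. For a line of slope $i$ the sum in the definition of $\omega$ is $\pm\frac1q\sum_{j\neq i}\sigma_j$. If these sums all vanished, the $\sigma_j$ would be equal and hence zero, but they are odd. Therefore $\omega\geq\frac1{q(q^2-1)}>\frac1{q^2\sqrt M}=\frac{\mu}{\sqrt n}$.

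\section{Strong coherence property}

We first choose the sign patterns.

{\bf Lemma 4.1.} {\em For all $K\geq4$ and $m\geq1$ there are explicit vectors $h_1,\dots,h_K\in\{\pm1\}^m$ such that $h_1=h_2$ and
$$
\Big|\sum_{j\neq i}\ip{h_i}{h_j}\Big|\leq K-1\qquad\text{for every }i.
$$}

{\bf Proof.} Write $K=2k+e$ with $e\in\{0,1\}$ and $k\geq2$. Let $t$ be an integer nearest to $m/(2k)$, so that $0\leq t\leq m$ and $|2kt-m|\leq k$. Put
$$
x=(1,\dots,1),\qquad y=(\underbrace{1,\dots,1}_{t},-1,\dots,-1),\qquad z=(1,-1,1,-1,\dots).
$$
Take $k$ copies of $x$, then $k$ copies of $y$, then $e$ copies of $z$. Consecutive entries of $z$ add up to $0$ or $\pm1$, so the inner products of $z$ with $x$, $y$ and $x+y$ have absolute value at most $2$. For a copy of $x$ or $y$ the sum in the lemma is
$$
(k-1)m+k(2t-m)+e\ip{h_i}{z}=(2kt-m)+e\ip{h_i}{z},
$$
of absolute value at most $k+2e\leq K-1$. For the copy of $z$, if there is one, it is $k\ip{z}{x+y}$, of absolute value at most $2k=K-1$. \hfill$\square$

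{\bf Assignment of the signs.} Let $C_1,\dots,C_K$ be the cosets $\{f+c:c\in\F_q\}$ of the constants in $L$, in any order. Here $K=q^{T-1}$. If $K\geq4$, the {\em modified matrix} is the signing in which a column $f\in C_i$ has the entry $h_i(b)$ in the row $(f(b),b)$. If $K<4$ we change no signs.

{\bf Theorem 4.1.} {\em If $K\geq4$, the modified matrix satisfies $\omega<1/n$ and $\mu\geq1/\sqrt n$. In particular $\omega<\mu/\sqrt n$.}

{\bf Proof.} Let $f\in C_i$. For each $b$, exactly one $g\in C_j$ satisfies $g(b)=f(b)$, and it contributes $h_i(b)h_j(b)$ to $\ip{v_f}{v_g}$. Therefore
\begin{equation}\label{key}
\sum_{g\in C_j}\ip{v_f}{v_g}=\ip{h_i}{h_j}.
\end{equation}
The other columns of $C_i$ are orthogonal to $v_f$. Summing (\ref{key}) over $j\neq i$ and applying Lemma 4.1, we get
$$
\omega\leq\frac{K-1}{m(qK-1)}<\frac1{qm}=\frac1n.
$$
For $i=1$ and $j=2$, identity (\ref{key}) writes $m$ as a sum of $q$ integers. One of them is at least $\lceil m/q\rceil\geq\sqrt{m/q}$. Dividing by $m$ gives $\mu\geq1/\sqrt{qm}=1/\sqrt n$. \hfill$\square$

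The next statement is the corrected Theorem 5.3 of \cite{Chen}.

{\bf Theorem 4.2.} {\em If $ZT\leq m/(160\log q)$, the modified matrix has the strong coherence property. In particular this is true for the DeVore matrices with $r(r-1)\leq q/(160\log q)$, and for Construction C under b$'$). Condition a) need not be assumed, and it holds for every $q$ when $T\geq2$.}

{\bf Proof.} By Proposition 2.1,
$$
\mu\leq\frac Zm\leq\frac1{160T\log q}=\frac1{160\log N}.
$$
If $T=1$, the columns are orthogonal and $\omega=\mu=0$. If $T\geq2$, a non-constant $f\in L$ takes some value $c$ at least $m/q$ times, and $f-c$ shows that $Z\geq\lceil m/q\rceil$. The hypothesis now gives $K\geq q\geq160T\log q>4$, so $\omega<\mu/\sqrt n$ by Theorem 4.1. The two special cases follow from $Z\leq N({\bf D})$, and a) follows from $N({\bf D})\geq\lceil m/q\rceil\geq\sqrt{m/q}$. \hfill$\square$

{\bf Remark 4.1.} In odd characteristic the rule of \cite{Chen} multiplies whole rows and columns by signs, so the resulting coherence is exactly $Z/m$. The same is true for $p=2$ when the first basis function is $1$. Hence, whenever one of these matrices does have the strong coherence property, the hypothesis of Theorem 4.2 holds.

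{\bf Remark 4.2.} If $n\leq N$, $T\geq3$ and $q\geq5$, even Lemma 4.1 can be omitted. Take $h_i=(-1)^i(1,\dots,1)$, that is, negate every second coset. Then (\ref{key}) gives $\omega\leq2/(N-1)$ and $\mu\geq1/q$. This implies $\omega\leq\mu/\sqrt n$, since $2q\sqrt n\leq2N/\sqrt q\leq N-1$.

For example, let ${\bf D}$ be $r$ times a hyperplane in ${\bf P}^d$, with $r<q$. Then $m=q^d$ and $T=\binom{d+r}{r}$. A non-zero polynomial of degree at most $r$ has at most $rq^{d-1}$ zeros in $\F_q^d$ (the Schwartz--Zippel bound). So the modified matrix has the strong coherence property when $r\binom{d+r}{r}\leq q/(160\log q)$.

\section{Asymptotic bound}

Theorem 6.1 of \cite{Chen} gives an asymptotic bound for the coherence of Construction C, using products of curves with many rational points. We record that one curve is enough and that our signs preserve the bound. The estimate of $\mu$ is the standard one for algebraic-geometric codes (compare (1.7) of \cite{BDFK}), and we claim no novelty for it. Unlike section 4, this section quotes substantial results. By Garcia and Stichtenoth \cite{GS}, for every prime power $\ell$ and every $j\geq1$ there is an explicit non-singular projective curve over $\F_{\ell^2}$ of genus $g\leq\ell^j$ with more than $(\ell-1)\ell^j$ rational points. By the Weil bound it has at most $\ell^2+1+2g\ell$ of them.

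{\bf Theorem 5.1.} {\em Let $\ell\geq4$, let $P$ be a rational point of this curve, and let ${\bf D}=2\ell^jP$. The matrix of Construction C satisfies $\log N<n\leq(\log N)^4$, and it and all its signings satisfy
$$
\mu\leq5\Big(\frac{\log N}{n\log(n/\log N)}\Big)^{1/3}.
$$
The modified matrix also satisfies $\omega<\mu/\sqrt n$.}

{\bf Proof.} We have $(\ell-1)\ell^j\leq m\leq3\ell^{j+1}$ and $Z\leq\deg{\bf D}=2\ell^j<m$. Thus $\mu\leq2/(\ell-1)\leq8/(3\ell)$. The Riemann--Roch theorem gives $T=2\ell^j+1-g$, so
$$
\tfrac34\ell^{j+3}\leq n\leq3\ell^{j+3},\qquad 2\ell^j\log\ell\leq\log N\leq5\ell^j\log\ell.
$$
The range of $n$ follows. Put $u=n/\log N$. Then $1<u\leq3\ell^3/(2\log\ell)\leq\ell^4$, so $u\log u\leq6\ell^3$. Hence $\mu\leq\frac83\,6^{1/3}(u\log u)^{-1/3}\leq5(u\log u)^{-1/3}$. The last assertion is Theorem 4.1. \hfill$\square$

\section{Summary}

The graphs of the functions $f+c$, $c\in\F_q$, partition the rows of a DeVore or Construction C matrix. When they share one sign pattern, the average coherence no longer depends on the geometry, and three patterns make it smaller than $\mu/\sqrt n$. This proves Chen's strong coherence theorem, with the corrections described in the introduction, for every space of functions which contains the constants. The variety is needed only to bound the number of zeros of a function.

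\end{document}
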